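# Convergence of the Iterates of Parallel Selective Algorithms for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** FLEXA, the parallel selective algorithm of Facchinei, Scutari and Sagratella, minimizes a smooth nonconvex function plus a block-separable convex one by updating greedily chosen blocks. Its limit points are known to be stationary. We study whether the iterates themselves converge. Under the Kurdyka–Łojasiewicz (KL) property, we prove that they have finite length in each of three situations: scalar blocks are updated exactly under the usual threshold rule, which includes Gauss–Southwell; the idle times of the blocks grow sublinearly; or the proximal weight is large. The KL property alone is not enough, since the iterates can oscillate forever on a box-constrained quadratic program. Our condition on idle times is sharp, and the one on the proximal weight is sharp up to an absolute factor. For arbitrary greedy selections we find the exact worst-case rate of the objective values.

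## I. Introduction

Many estimation and learning tasks take the form
$$\min_{x\in X}\ V(x)\triangleq F(x)+G(x),\tag{1}$$
where $F$ is a smooth, possibly nonconvex loss and $G$ is a convex, block-separable regularizer. Facchinei, Scutari and Sagratella [1] introduced FLEXA for large instances of (1). The method builds a strongly convex model for each block. It then selects a set of blocks containing one that is nearly farthest from its model minimizer, and moves those blocks part of the way toward approximate minimizers. Theorem 1 of [1] states that every limit point is stationary, provided that the step-sizes $\gamma_k$ satisfy $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$ and the errors are suitably small.

Later work extended the method in many directions [2]–[5], with asymptotic guarantees that still concern residuals and limit points. Convergence of the whole sequence needs a geometric assumption even for gradient descent [6], and the standard one is the KL property [7], [8]. Existing KL analyses of block methods do not cover FLEXA. They require either that every block be updated within a bounded window [8]–[10], or that the selected blocks capture a fixed share of the total model decrease [11]. The rule of [1] guarantees neither. A variable close to a bound can carry almost all of the objective gap and still be too close to its model minimizer to be selected.

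We show that this obstruction is real, and we identify conditions that remove it. Let $\Gamma_k\triangleq1+\sum_{j<k}\gamma_j$. For KL objectives we prove that:

- i) with scalar blocks, exact solutions, diminishing steps and the threshold rule used in the experiments of [1], the iterates have finite length;
- ii) with arbitrary blocks and inexact solutions, the same holds, with optimal rates, if idle times are $o(\Gamma_k)$ or the proximal weight is large;
- iii) for every greedy selection and Lipschitz $G$, the objective gap and the best residual are $O(1/\Gamma_k)$;
- iv) the bounds in iii) are attained on a quadratic program by a nonconvergent run that satisfies all hypotheses of [1, Theorem 1].

Section II states the assumptions and Section III the results. Section IV treats special cases, Section V discusses related work, and Section VI concludes. The proofs are in the Appendix.

## II. Problem Definition

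Let $X=X_1\times\cdots\times X_N$ with $X_i\subseteq\mathbb R^{n_i}$, and write $x=(x_1,\dots,x_N)$. For a set $S$ of blocks, $x_S$ is $x$ with the blocks outside $S$ replaced by zero.

**Assumptions.** We keep the standing assumptions of [1]:

- (A1) the sets $X_i$ are nonempty, closed and convex;
- (A2) $F$ is continuously differentiable on a neighborhood of $X$;
- (A3) $\nabla F$ is $L$-Lipschitz on $X$, with $L>0$;
- (A4) $G(x)=\sum_i g_i(x_i)$, where $g_i$ is convex and continuous on $X_i$;
- (A5) $V$ is coercive on $X$.

We set $g_i=+\infty$ outside $X_i$ and $\partial V\triangleq\nabla F+\partial G$. A point $x$ is *stationary* if $0\in\partial V(x)$.

**The KL property.** $V$ has the KL property at $\bar x$ if there are $\zeta>0$ and a continuous concave function $\varphi$ on $[0,\zeta]$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\zeta)$, such that
$$\varphi'\big(V(x)-V(\bar x)\big)\,\operatorname{dist}(0,\partial V(x))\ge1\tag{2}$$
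for all $x$ near $\bar x$ with $0<V(x)-V(\bar x)<\zeta$. It has *exponent* $\theta$ if $\varphi$ can be taken proportional to $t^{1-\theta}$. We call $V$ a *KL function* if the property holds at every stationary point.

Semialgebraic functions are KL, as are functions definable in an o-minimal structure [7], [8]. This covers LASSO, group LASSO, sparse logistic regression and quadratic programs. We will use [8, Lemma 6]: if $V$ is constant on a compact set $\Omega$ and has the KL property at each of its points, then (2) holds on a neighborhood of $\Omega$ with a single pair $(\zeta,\varphi)$.

## III. Main Results

We first recall the ingredients of FLEXA, in slightly greater generality than [1].

**Models.** At iteration $k$, block $i$ uses a model $h_i^k$ of $F$. We assume:

- (A6) there are $q,\Lambda>0$ such that each $h_i^k$ is differentiable and $q$-strongly convex on $X_i$, and
$$\|\nabla h_i^k(z)-\nabla_iF(x^k)\|\le\Lambda\|z-x_i^k\|\qquad\forall z\in X_i.\tag{3}$$

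The models $h_i(\cdot\,;x^k)$ of [1] satisfy $\nabla h_i(x_i;x)=\nabla_iF(x)$, and $\nabla h_i(z;\cdot)$ is Lipschitz uniformly in $z$ [1, Lemma 7]. Comparing the base points $x^k$ and $(z,x^k_{-i})$ gives (3). Define
$$w_i^k\triangleq\operatorname*{argmin}_{z\in X_i}\{h_i^k(z)+g_i(z)\},\qquad d^k\triangleq w^k-x^k.\tag{4}$$
The *residual* $d^k$ vanishes exactly when $x^k$ is stationary. The simplest model is
$$h_i^k(z)=\nabla_iF(x^k)^T(z-x_i^k)+\tfrac\tau2\|z-x_i^k\|^2.\tag{5}$$

**Greedy selection.** The rule of [1] uses $\rho\in(0,1]$ and estimates $E_i$ with $\underline s\|d_i^k\|\le E_i\le\bar s\|d_i^k\|$. It asks that the selected set $S^k$ contain some $i$ with $E_i\ge\rho\max_jE_j$. With $\kappa=\rho\underline s/(\bar s\sqrt N)$, this implies
$$\|d^k_{S^k}\|\ge\kappa\|d^k\|.\tag{6}$$

> **Algorithm 1: FLEXA [1]**
>
> **Data:** $x^0\in X$, $\kappa\in(0,1]$, $\gamma_k\in(0,1]$, $\varepsilon_k\ge0$. For $k=0,1,\dots$:
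>
> (S.1) Choose $S^k$ satisfying (6).
>
> (S.2) For $i\in S^k$, find $z_i^k\in X_i$ with $\|z_i^k-w_i^k\|\le\varepsilon_k$.
>
> (S.3) Set $x_i^{k+1}=x_i^k+\gamma_k(z_i^k-x_i^k)$ for $i\in S^k$, and $x_i^{k+1}=x_i^k$ otherwise.

**Three conditions.** We measure time by step-sizes: the *duration* of a set of iterations is the sum of their $\gamma_k$. The *sweep time* $T_k\in(0,\infty]$ is the least value of $\Gamma_j-\Gamma_k$ such that every block is selected for a duration of at least one during iterations $k,\dots,j-1$. Each of the following conditions will suffice on its own.

- **(C1) Threshold rule.** All blocks are scalar, $G$ is Lipschitz on $X$, $\varepsilon_k\equiv0$, and $\gamma_k\le\min\{1/4,\,q/(32NL)\}$ for large $k$. For some $\sigma\in(0,1]$ and all $k$,
$$\min_{i\in S^k}|d_i^k|\ \ge\ \sigma\|d^k\|_\infty,\qquad \min_{i\in S^k}|d_i^k|\ \ge\ |d_j^k|\quad\forall j\notin S^k.\tag{7}$$
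- **(C2) Sublinear idle times.** $T_k/\Gamma_k\to0$.
- **(C3) Large proximal weight.** For some $\tau\ge8L/\kappa$ and all $i$, $k$ and $z\in X_i$,
$$\|\nabla h_i^k(z)-\nabla_iF(x^k)-\tau(z-x_i^k)\|\le\tfrac\tau4\|z-x_i^k\|.$$

**Theorem 1.** *Let $\{x^k\}$ be generated by Algorithm 1 under A1–A6. Suppose that i) $\sum\gamma_k=\infty$ and $\limsup\gamma_k<2q/L$; and ii) $\{\varepsilon_k\}$ is nonincreasing and $\sum\gamma_k\varepsilon_k<\infty$. If $\varepsilon_k\not\equiv0$, suppose also that $G$ is Lipschitz on $X$, or that C2 or C3 holds. Then $\{x^k\}$ is bounded, its limit points are stationary, and $V(x^k)$ tends to a limit $V^*$.*

*If $V$ is a KL function, the following also hold.*

*(a) Under any one of C1, C2 and C3, $\sum_k\|x^{k+1}-x^k\|<\infty$. Hence the whole sequence converges to a stationary point $x^*$.*

*(b) Assume C2 or C3. If $V$ has exponent $\theta\in[\frac12,1)$ at $x^*$ and $\varepsilon_k=O(\Gamma_k^{-p})$ with $p>1$, then*
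$$\|x^k-x^*\|=O\Big(\Gamma_k^{-\min\left\{\frac{1-\theta}{2\theta-1},\ p-1\right\}}\Big),\tag{8}$$
*where the fraction is $+\infty$ for $\theta=\frac12$. If $\theta=\frac12$, $\varepsilon_k\equiv0$, and either $\sup_k T_k<\infty$ or C3 holds, then $\|x^k-x^*\|=O(e^{-c\Gamma_k})$ for some $c>0$.*

*(c) If $G$ is Lipschitz on $X$, then, without any of C1–C3,*
$$|V(x^k)-V^*|=O(\Gamma_k^{-1}),\quad \min_{j\le k}\|d^j\|=O(\Gamma_k^{-1}),\quad \sum_{j<k}\|x^{j+1}-x^j\|=O(\log\Gamma_k).\tag{9}$$

**Proof.** See Appendix B. ∎

The new content is (a)–(c). The preliminary conclusion is that of [1, Theorem 1]. The hypotheses of that theorem imply ours whenever the subproblems are solved exactly or the steps are nonincreasing, because there $\varepsilon_k$ can be taken proportional to $\gamma_k$. The step bound in C1 is automatic when $\gamma_k\to0$. The descent inequality of [1] bounds the best residual by $O(\Gamma_k^{-1/2})$, so (9) doubles the exponent for KL functions.

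The next theorem shows how little room is left. The *Gauss–Southwell rule* selects a single block of largest residual.

**Theorem 2.** *Let $\gamma_k\in(0,\frac18]$ be any step-sizes with $\sum\gamma_k=\infty$. In each setting below there are a quadratic $F$, a box $X$ with scalar blocks, and a nonconvergent run of Algorithm 1 with $G=0$ on $X$ and models (5).*

*(a) $N\ge5$ is odd, $\varepsilon_k\equiv0$, the rule of [1] holds with $E_i=|d_i^k|$ and any prescribed $\rho\in(0,1]$, and $\tau=L\sqrt{N-1}/(6\rho)$. On this run all three orders in (9) are attained.*

*(b) $N=3$, $\varepsilon_k\equiv0$, $\limsup T_k/\Gamma_k\le\eta$ for any prescribed $\eta>0$, and the rule of [1] holds with $E_i=|d_i^k|$ and some $\rho>0$.*

*(c) $N=3$, the Gauss–Southwell rule is used, and $\varepsilon_k=c\,\Gamma_k^{-p}$ for any prescribed $c,p>0$.*

*(d) $N=3$, the Gauss–Southwell rule is used, $\varepsilon_k\equiv0$, and $\{\gamma_k\}$ is replaced by a suitable constant step $\gamma<2q/L$.*

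**Proof.** See Appendix C. ∎

By (a), adding the KL property to [1, Theorem 1] does not yield convergence of the iterates. In that example C3 reads $\tau\ge8L\sqrt N/\rho$, so C3 is sharp within a factor of $54$. By (b), $o(\Gamma_k)$ in C2 cannot be relaxed to $\eta\Gamma_k$ for any universal $\eta>0$. By (c) and (d), neither exactness nor a restriction on the steps can be removed from C1.

## IV. Examples and Special Cases

**On the step-sizes and tolerances.** Take $\gamma_k=(k+1)^{-a}$ with $a\in(\frac12,1)$, and $\varepsilon_k$ proportional to $\gamma_k$. Then (8) becomes
$$\|x^k-x^*\|=O\big(k^{-\min\{(1-a)(1-\theta)/(2\theta-1),\ 2a-1\}}\big).$$

Both exponents in (8) are optimal, already for $X=[-1,1]$ and model (5). First let $V=|x|^r$ with $r=1/(1-\theta)>2$. An exact run from a small $x^0>0$ satisfies $(x^{k+1})^{2-r}-(x^k)^{2-r}=O(\gamma_k)$, so $x^k\ge c\,\Gamma_k^{-(1-\theta)/(2\theta-1)}$. Next let $V\equiv0$. The errors alone can then move the iterate by $\gamma_k\varepsilon_k$ at each late step. This produces the exponent $p-1$, and shows that $\sum\gamma_k\varepsilon_k<\infty$ is needed for convergence.

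**Example #1: the implemented method.** The runs of FLEXA in [1, Sec. VI] use scalar blocks, closed-form solutions and
$$S^k=\{i:|d_i^k|\ge\sigma\|d^k\|_\infty\},\qquad\sigma\in\{0,\tfrac12\}.$$
With diminishing steps, $\sigma>0$ gives C1, and $\sigma=0$ gives C2 with $T_k\le2$. The iterates therefore converge on all three problem classes tested there, including the nonconvex $\ell_1$-regularized quadratic programs. The Gauss–Southwell rule also satisfies (7).

**Example #2: a safeguard for any greedy rule.** Select all blocks whenever $\lfloor\Gamma_k\rfloor\in\{n^2,n^2+1\}$ for an integer $n$, and use any rule satisfying (6) otherwise. Then $T_k=O(\sqrt{\Gamma_k})$, so C2 holds. No problem constant is needed, and the forced updates occupy a vanishing fraction of the time.

**Example #3: regularized models.** Let $h_i^k=P_i^k+\frac\tau2\|\cdot-x_i^k\|^2$, where $P_i^k$ is convex and satisfies (3) with constant $\Lambda_P$. Then C3 holds once $\tau\ge\max\{4\Lambda_P,8L/\kappa\}$.

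## V. Related Works

**Successive convex approximation.** Scutari and Sun [2, Theorem II.13] treat inexact FLEXA under several selection and step-size rules. Hybrid random and greedy rules appear in [3], complexity bounds in [4], and line-search variants in [5]. These results concern residuals or limit points.

**Convergence of the iterates.** The KL method of [6]–[8] was extended to essentially cyclic block updates in [9] and to their parallel versions in [10]. The authors of [10] remark that the known results for Gauss–Southwell selection concern values rather than iterates.

The closest results are those of Tseng and Yun [12] and W. Yang [11]. In [12], selection by model decrease (Gauss–Southwell-$q$) gives linear convergence under an error bound. Selection by residual (Gauss–Southwell-$r$), which is the kind used here, is shown to give stationary limit points. In [11], finite length is proved without sweeps for unrelaxed proximal-linear steps. The hypothesis is that the selected blocks capture a fixed share of the model decrease, with probability bounded away from zero. Theorem 1 needs no such hypothesis, and it allows general models and vanishing relaxation.

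Poor single steps of Gauss–Southwell-$r$ were observed in [13]. Powell's cycling example [14] has nonstationary limit points, unlike the runs in Theorem 2(a).

**Borrowed tools.** We apply (2) at the model minimizer rather than at the iterate, as in [11], [15]. We add the tail of the errors to the objective, as in the analyses of random reshuffling [16], [17]. The separate treatment of indices where that tail dominates also appears in [17]. Our auxiliary error-free sequence is in the spirit of perturbed-iterate analysis [18]. Under C3 we use the forward–backward envelope [19], which was applied to block methods in [20]. To our knowledge, the scale-dependent potential used under C1 and the constructions of Theorem 2 are new.

## VI. Conclusions

For KL objectives, the subsequential convergence of FLEXA improves to finite length under the threshold rule, under sublinear idle times, or under a large proximal weight. Without such a condition the iterates may oscillate, and $1/\Gamma_k$ is the exact worst-case rate of the values. We have not treated threshold rules with vector blocks outside C2 and C3, nonmonotone tolerances, or the Gauss–Jacobi variants of [1].

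## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on the iteration and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

### A. Intermediate results

For $y\in X$ let $R(y)\triangleq y-\operatorname{prox}_G(y-\nabla F(y))$. This map is Lipschitz and vanishes exactly at stationary points. Following [12], define the model decrease
$$\Delta_i(y)\triangleq\max_{z\in X_i}\Big\{g_i(y_i)-g_i(z)-\nabla_iF(y)^T(z-y_i)-\tfrac12\|z-y_i\|^2\Big\}\ge0 .$$
The maximum is attained at $z=y_i-R_i(y)$.

**Lemma 3.** *Let $y\in X$, $\omega\ge\|x^k-y\|$, $s=\|d^k\|+\omega$ and $y^+=y+\gamma_k(w^k-y)_{S^k}$. With constants independent of $y$ and $\omega$:*

*(a) $\|R(y)\|+\operatorname{dist}(0,\partial V(w^k))\le Cs$, and $V(y)\le V(w^k)+\sum_i\Delta_i(y)+Cs^2$;*

*(b) $\Delta_i(y^+)\le\Delta_i(y)+C\gamma_ks^2$ for every $i$;*

*(c) if $\limsup\gamma_k<2q/L$, then for large $k$,*
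$$V(y^+)\le V(y)-c\gamma_k\Big(s^2+\sum_{i\in S^k}\Delta_i(y)\Big)+C\gamma_k\omega^2 .$$

**Proof.** Drop the index $k$. Put $v=w-y$, $\pi_i=\nabla h_i(w_i)-\nabla_iF(y)$ and
$$B_i=g_i(y_i)-g_i(w_i)-\nabla_iF(y)^Tv_i .$$
We have $\|v-d\|\le\omega$ and $\|v\|\le s$. By A3 and A6,
$$\|\pi\|\le Cs,\qquad \pi_S^Tv_S\ge q\|d_S\|^2-Cs\omega .$$
Optimality in (4) means
$$-\nabla_iF(y)-\pi_i\in\partial g_i(w_i).\tag{10}$$
Hence $B_i\ge\pi_i^Tv_i\ge-Cs^2$. By (10) again, the expression maximized in $\Delta_i(y)$ is at most
$$B_i+\pi_i^T(z-w_i)-\tfrac12\|z-y_i\|^2\le B_i-\pi_i^Tv_i+\tfrac12\|\pi_i\|^2 .$$
At $z=w_i$ that expression equals $B_i-\frac12\|v_i\|^2$. Therefore
$$|\Delta_i(y)-B_i|\le Cs^2.\tag{11}$$

(a) By (10), $w=\operatorname{prox}_G(w-\nabla F(y)-\pi)$, so $\|R(y)\|\le2\|v\|+\|\pi\|$. Also $\nabla F(w)-\nabla F(y)-\pi\in\partial V(w)$. Finally, A3 gives $V(y)-V(w)\le\sum_iB_i+\frac L2\|v\|^2$, and (11) applies.

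(b) Use $z=y_i^+-R_i(y^+)$ as a trial point in $\Delta_i(y)$. This gives
$$\begin{aligned}\Delta_i(y^+)-\Delta_i(y)\le{}&\big[g_i(y_i^+)-g_i(y_i)+\nabla_iF(y)^T(y_i^+-y_i)\big]\\&+(\nabla_iF(y^+)-\nabla_iF(y))^TR_i(y^+)+\tfrac12\|z-y_i\|^2-\tfrac12\|z-y_i^+\|^2 .\end{aligned}$$
The bracket is zero for $i\notin S$. For $i\in S$ it is at most $-\gamma B_i\le C\gamma s^2$, by convexity. The second line is at most $C\gamma s^2$, because $\|y^+-y\|\le\gamma s$ and $\|R(y^+)\|\le Cs$.

(c) Convexity of $G$ and A3 give
$$V(y^+)-V(y)\le-\gamma\sum_{i\in S}B_i+\tfrac L2\gamma^2\|v_S\|^2 .$$
The right side is at most $-\gamma(q-L\gamma/2)\|d_S\|^2+C\gamma s\omega$. By (6), $\|d_S\|^2\ge\kappa^2(s^2-2s\omega)$, so Young's inequality bounds it by $-c\gamma s^2+C\gamma\omega^2$. By (11), the same right side is also at most $-\gamma\sum_{i\in S}\Delta_i(y)+C\gamma s^2$. Average the two bounds, with a small fixed weight on the second. ∎

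The next lemma is the key to C1. Fix $\delta\in(0,\frac12]$ and let $I=[1-\delta,1+\delta]$. For a convex $f:\mathbb R\to\mathbb R$ and $m>0$, define the relaxed second difference
$$Q(f,u,m)\triangleq\min_{t,t'\in I}\Big\{\frac{f(u+tm)+f(u-t'm)-2f(u)}{m}+qm(t+t')\Big\}.\tag{12}$$
Adding a linear function of slope $\lambda$ to $f$ changes $Q$ by at most $2\delta|\lambda|$. If $f$ is Lipschitz, then $Q\ge-3\operatorname{Lip}(f)$.

**Lemma 4.** *Let $z,w\in\mathbb R$ and $d=w-z$. Suppose some $\xi\in\partial f(w)$ satisfies $-\xi d\ge qd^2$ and $|\xi|\le\Lambda|d|$. Let $0<\gamma\le\delta$, $z^+=z+\gamma d$ and*
$$P(u,m)\triangleq\frac{f(u)-f(w)}m+Q(f,u,m).$$

*(a) If $|d|\ge m$, then $P(z^+,m)\le P(z,m)-q\gamma d^2/(3m)$.*

*(b) $P(z^+,(1-\gamma)m)\le P(z,m)$.*

*(c) If $0<m'\le m$ and $|d|\le(1+\delta)m'$, then $P(z,m')\le P(z,m)+3(\Lambda+q)(m-m')$.*

**Proof.** By translation and reflection, assume $w=0$, $f(0)=0$ and $z\ge0$. Then $z^+=(1-\gamma)z$ and $qz\le\xi\le\Lambda z$. The slopes of $f$ are at least $\xi$ on $(0,\infty)$ and at most $\xi$ on $(-\infty,0)$. Write $P=P_++P_-$, where
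$$P_+(u,m)=\min_{t\in I}\Big\{\frac{f(u+tm)-f(u)}m+qmt\Big\},\qquad P_-(u,m)=\min_{t\in I}\Big\{\frac{f(u-tm)}m+qmt\Big\}.$$
By convexity, $P_+$ is nondecreasing in each argument. Let $t$ attain $P_-(z,m)$.

(a) It suffices to bound the change of $P_-$. If $z\ge3m$, keep the same $t$. Since $z^+-tm\ge0$, the value of $mP_-$ falls by at least $\xi\gamma z\ge q\gamma z^2$.

If $m\le z<3m$, use $t^+=\max\{t-\gamma z/m,\,1-\delta\}$. The argument of $f$ then decreases by $\ell=\gamma z-(t-t^+)m\ge0$. If $\ell>0$, the new argument is $(1-\gamma)z-(1-\delta)m\ge0$. Thus $mP_-$ falls by at least
$$\xi\ell+qm^2(t-t^+)\ge qm\gamma z\ge q\gamma z^2/3 .$$

(b) Let $H(u)=f((1-\gamma)u)/(1-\gamma)-f(u)$. By convexity, $H\le0$ on $\mathbb R$ and $H$ is nonincreasing on $[0,\infty)$. Let $\tilde t$ attain $P_+(z,m)$. Keeping $t$ and $\tilde t$, we bound the change of $P$ by
$$\big[H(z+\tilde tm)-H(z)+H(z-tm)\big]/m\le0 .$$

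(c) Again only $P_-$ matters. Put $\ell=z(1/m'-1/m)$ and $t'=\min\{t+\ell,1+\delta\}$. The point $u=z-(t+\ell)m'$ equals $(m'/m)(z-tm)$, so $f(u)/m'\le f(z-tm)/m$.

If $t'=t+\ell$, then $z-t'm'=u$. Otherwise $u<z-t'm'\le0$ and $z-t'm'-u\le\ell m'$. In both cases $f(z-t'm')\le f(u)+\xi\ell m'$. Hence
$$P_-(z,m')\le P_-(z,m)+(\xi+qm')\ell .$$
The claim follows from $\xi\le\frac32\Lambda m$ and $\ell\le\frac32(m-m')/m$. ∎

### B. Proof of Theorem 1

Let $k_l=\min\{k:\Gamma_k\ge2^l\}$, and call $\{k_l,\dots,k_{l+1}-1\}$ *epoch* $l$. For $l\ge1$ its duration lies in $[2^{l-1},2^{l+1}]$. Hypothesis ii) therefore gives
$$\sum_l2^l\varepsilon_{k_l}<\infty.\tag{13}$$
We consider $k\ge\bar k$, where $\bar k$ starts a sufficiently late epoch.

**Step 1: a Lyapunov sequence.** We construct numbers $\omega_k\ge\sqrt N\varepsilon_k$, $W_k\ge\min V$ and $U_k\downarrow0$, and points $\tilde w^k\in X$. With $s_k\triangleq\|d^k\|+\omega_k$, they will satisfy
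$$W_{k+1}+U_{k+1}\le W_k+U_k-c\gamma_ks_k^2,\qquad \|\tilde w^k-x^k\|+\operatorname{dist}(0,\partial V(\tilde w^k))\le Cs_k.\tag{14}$$
Note that $\|x^{k+1}-x^k\|\le\gamma_ks_k$. Let $\bar\omega_l$ denote the maximum of $\omega_k$ over epoch $l$.

*Exact case.* Take $\omega_k=U_k=0$, $W_k=V(x^k)$ and $\tilde w^k=w^k$, and apply Lemma 3 with $y=x^k$.

*Case C2.* Define $y^{\bar k}=x^{\bar k}$ and $y^{k+1}=y^k+\gamma_k(w^k-y^k)_{S^k}$. Set
$$\omega_k=\|x^k-y^k\|+\sqrt N\varepsilon_k,\qquad W_k=V(y^k),\qquad\tilde w^k=w^k .$$
For $i\in S^k$ we have
$$x_i^{k+1}-y_i^{k+1}=(1-\gamma_k)(x_i^k-y_i^k)+\gamma_k(z_i^k-w_i^k),$$
and the other differences do not change.

By C2, every block is selected in epoch $l$ for a duration of at least $M_l$, where $M_l\to\infty$. Thus $u_l\triangleq\max_i\|x_i^{k_l}-y_i^{k_l}\|$ satisfies $u_{l+1}\le e^{-M_l}u_l+\varepsilon_{k_l}$, and $\bar\omega_l\le\sqrt N(u_l+2\varepsilon_{k_l})$. With (13), this yields
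$$\sum_l2^l\bar\omega_l<\infty,\qquad\text{and}\qquad\bar\omega_l=O(2^{-lp})\ \text{ if }\ \varepsilon_k=O(\Gamma_k^{-p}).\tag{15}$$
Lemma 3 gives (14) with $U_k=C\sum_{j\ge k}\gamma_j\omega_j^2$.

*Lipschitz case.* Use the same definitions, but reset $y^k$ to $x^k$ at the start of each epoch. Then $\bar\omega_l\le2\sqrt N\varepsilon_{k_l}\le C2^{-l}$. The reset after epoch $l$ moves $y$ by at most $C2^{-l}$, so it changes $V(y)$ by at most $C2^{-l}(1+\|x^{k_{l+1}}\|)$.

Let $A_l=\sum_{\bar k\le k<k_{l+1}}\gamma_ks_k^2$. By Cauchy–Schwarz, $\|x^{k_{l+1}}\|\le C+(2^{l+2}A_l)^{1/2}$. The reset therefore costs at most $C2^{-l/2}(1+\sqrt{A_l})$. Summing Lemma 3(c) and these costs gives $cA_l\le C(1+\sqrt{A_l})$.

Hence $A_l$ and $V(y^k)$ are bounded, and so is $\{x^k\}$ by A5. The resets then cost only $O(2^{-l})$. Including the future reset costs in $U_k$ gives (14), with $U_k=O(1/\Gamma_k)$.

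*Case C3.* Consider the envelope
$$\Psi(x)=\min_{z\in X}\big\{F(x)+\nabla F(x)^T(z-x)+\tfrac\tau2\|z-x\|^2+G(z)\big\}.$$
It is continuous on $X$ and equals $V$ at stationary points. Let $\tilde w^k$ be the minimizer for $x=x^k$. Set $D=\tilde w^k-x^k$, $W_k=\Psi(x^k)$ and $\omega_k=\sqrt N\varepsilon_k$. By A3 and optimality,
$$\tfrac{\tau-L}2\|D\|^2\le W_k-V(\tilde w^k)\le\tfrac{\tau+L}2\|D\|^2,\qquad\operatorname{dist}(0,\partial V(\tilde w^k))\le(\tau+L)\|D\|.\tag{16}$$

Both $w_i^k$ and $\tilde w_i^k$ are values of $\operatorname{prox}_{g_i/\tau}$, at arguments that differ by at most $\frac14\|d_i^k\|$ by C3. Hence $\|D_i-d_i^k\|\le\frac14\|d_i^k\|$. Put $v=x^{k+1}-x^k$ and use $\tilde w^k$ as a trial point in $\Psi(x^{k+1})$. Then A3, (6) and $\gamma_k\le1$ give
$$\begin{aligned}W_{k+1}-W_k&\le-\tau D^Tv+L\|D\|\|v\|+\tfrac{L+\tau}2\|v\|^2\\&\le\gamma_k\|d^k_{S^k}\|^2\Big(-\frac{3\tau}4+\frac{5L}{4\kappa}+\frac{L+\tau}2\Big)+C\gamma_ks_k\omega_k .\end{aligned}$$
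The factor in parentheses is at most $-\tau/32$. As in Lemma 3(c), we obtain (14) with $U_k=C\sum_{j\ge k}\gamma_j\omega_j^2$. Property (15) holds here as well.

**Step 2: limit points.** In every case, (14) shows that $W_k$ tends to a limit $V^*$ and that $\sum\gamma_ks_k^2<\infty$. The sequence $\{x^k\}$ is bounded by A5, together with (16) in case C3.

By Lemma 3(a), $\|R(x^k)\|\le Cs_k$. Since $R$ is Lipschitz,
$$\big|\|R(x^{k+1})\|^2-\|R(x^k)\|^2\big|\le C\gamma_ks_k^2 .$$
Thus $\|R(x^k)\|$ converges, and its limit is zero because $\sum\gamma_k=\infty$. The compact set $\Omega$ of limit points therefore consists of stationary points. By continuity of $V$ and $\Psi$, we have $V=V^*$ on $\Omega$, and so $V(x^k)\to V^*$.

From now on $V$ is a KL function. Put $e_k=W_k+U_k-V^*$. Then
$$e_k\downarrow0,\qquad e_k-e_{k+1}\ge c\gamma_ks_k^2.\tag{17}$$
If some $e_k$ is zero, the sequence is eventually constant and all claims hold. So assume $e_k>0$ for all $k$. The uniform KL inequality near $\Omega$ and (14) provide $s_*>0$ such that, for large $k$,
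$$s_k\le s_*\ \text{ and }\ V(\tilde w^k)>V^*\quad\Longrightarrow\quad Cs_k\,\varphi'\big(V(\tilde w^k)-V^*\big)\ge1.\tag{18}$$

**Step 3: part (a) under C1.** Use the exact case of Step 1, and put $r_k=\|d^k\|_\infty$. We may assume $r_k>0$ for all $k$, since otherwise the sequence stops at a stationary point.

Because $G$ is Lipschitz and $\{x^k\}$ is bounded, optimality in (4) gives
$$q|d_i^k|^2\le g_i(x_i^k)-g_i(w_i^k)-\nabla_iF(x^k)d_i^k\le C|d_i^k| .$$
So $d^k$ and $\nabla h_i^k(w_i^k)$ are bounded. Choose $M$ larger than all $|\nabla h_i^k(w_i^k)|$ and the Lipschitz constants of the $g_i$. Define
$$\hat g_i(u)=\min_{z\in X_i}\{g_i(z)+M|u-z|\},\qquad f_{i,x}(u)=\hat g_i(u)+\nabla_iF(x)\,u .$$
The function $\hat g_i$ is a Lipschitz convex extension of $g_i$ to $\mathbb R$, and $-\nabla h_i^k(w_i^k)\in\partial\hat g_i(w_i^k)$. By A6, Lemma 4 applies to $(f,z,w)=(f_{i,x^k},x_i^k,w_i^k)$. Denote the corresponding function $P$ by $P_i$.

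Take $\delta=\min\{\frac12,q/(16NL)\}$, so that $\gamma_k\le\delta/2$ for $k\ge\bar k$. Define the potential
$$\Phi(x,m)=\frac{V(x)-V^*}{m}+\sum_iQ(f_{i,x},x_i,m).$$
Since $V(x^k)\ge V^*$, the values $\Phi(x^k,m)$ are bounded below uniformly in $k$ and $m$.

Let $x^+\in X$, $0<m'\le m$ and $\mu=1/m'-1/m$. We claim that
$$\begin{aligned}\Phi(x^+,m')-\Phi(x^k,m)\le{}&\sum_i\big[P_i(x_i^+,m')-P_i(x_i^k,m)\big]+\mu\big(V(w^k)-V^*\big)\\&+\frac{L\|x^+-x^k\|^2}{2m'}+\frac{\mu L}2\|d^k\|^2+2\delta\sqrt NL\|x^+-x^k\| .\end{aligned}\tag{19}$$
Indeed, the first term of $\Phi$ changes by
$$\frac{V(x^+)-V(x^k)}{m'}+\mu\big(V(x^k)-V(w^k)\big)+\mu\big(V(w^k)-V^*\big).$$
Linearizing $F$ at $x^k$ in the first two differences costs the two quadratic terms in (19). Replacing $f_{i,x^+}$ by $f_{i,x^k}$ in $Q$ costs the last term.

We now choose the scales. Start with $m_{\bar k}=r_{\bar k}$. Call iteration $k$ *contracting* if some $i\in S^k$ has $|d_i^k|<m_k$. Set $m_k'=(1-\gamma_k)m_k$ in that case, and $m_k'=m_k$ otherwise. Then set $m_{k+1}=\min\{m_k',r_{k+1}\}$. We have $0<m_k\le r_k$, and $m_k\downarrow0$ because $\liminf r_k=0$. There are three kinds of move to examine.

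*A noncontracting iteration.* Here $\mu=0$, and Lemma 4(a) applies to every selected block. We have $\|d^k_{S^k}\|^2/m_k\ge r_k$ and $L\gamma_k/2\le q/12$. Thus (19) gives
$$\Phi(x^{k+1},m_k')-\Phi(x^k,m_k)\le-\tfrac q4\gamma_kr_k+2\delta NL\gamma_kr_k\le-\tfrac q8\gamma_kr_k .$$

*A contracting iteration.* By (7), $r_k<m_k/\sigma$, and every unselected block has $|d_j^k|<m_k\le(1+\delta)m_k'$. Apply Lemma 4(b) to the selected blocks and Lemma 4(c) to the others. Both $\gamma_kr_k$ and the second line of (19) are $O(\gamma_km_k)=O(m_k-m_k')$. Hence
$$\Phi(x^{k+1},m_k')-\Phi(x^k,m_k)\le-\tfrac q8\gamma_kr_k+C(m_k-m_k')+\Big(\frac1{m_k'}-\frac1{m_k}\Big)\big(V(w^k)-V^*\big).$$

*Lowering $m_k'$ to $m_{k+1}=r_{k+1}$.* Use (19) at index $k+1$ with $x^+=x^{k+1}$. Lemma 4(c) applies to all blocks, and $\mu\|d^{k+1}\|^2\le N(m_k'-m_{k+1})$. Hence
$$\Phi(x^{k+1},m_{k+1})-\Phi(x^{k+1},m_k')\le C(m_k'-m_{k+1})+\Big(\frac1{m_{k+1}}-\frac1{m_k'}\Big)\big(V(w^{k+1})-V^*\big).$$

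It remains to sum the terms $(1/m'-1/m)(V(w^j)-V^*)$ in the last two bounds. In each of them $s_j\le Cm'$. For large $j$, if $v\triangleq V(w^j)-V^*$ is positive, (18) gives $\varphi'(v)\ge1/(C_1m')$ for a fixed constant $C_1$.

Let $\psi(u)$ be the Lebesgue measure of $\{t\in(0,\zeta):C_1\varphi'(t)\ge u\}$. Since $\varphi'$ is nonincreasing, $v\le\psi(u)$ for all $u\le1/m'$. The term in question is thus at most $\int_{1/m}^{1/m'}\psi(u)\,du$. These intervals do not overlap, and
$$\int_0^\infty\psi(u)\,du=C_1\varphi(\zeta)<\infty .$$
The terms $C(m-m')$ are summable too. Adding all the moves and using the lower bound on $\Phi$, we get $\sum\gamma_kr_k<\infty$. This proves finite length.

**Step 4: part (a) under C2 or C3.** We first show that, for some constant $C_0$,
$$e_k\le V(\tilde w^k)-V^*+C_0s_k^2+U_k+C_0(e_j-e_k)\qquad\text{if } j\ge\bar k,\ \ \Gamma_k\ge\Gamma_j+T_j.\tag{20}$$
Under C3 this follows from (16) for all $k\ge j$. In that case we read $T_j$ as zero in the rest of the proof.

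Under C2, Lemma 3(c) gives
$$\sum_{j\le t<k,\ i\in S^t}\gamma_t\Delta_i(y^t)\le C(e_j-e_k).$$
The weights on the left sum to at least one. So $\Delta_i(y^t)\le C(e_j-e_k)$ for some $t\in[j,k)$. Lemma 3(b) and (17) carry this bound forward to $\Delta_i(y^k)$. Now Lemma 3(a) gives (20).

Choose $\beta\in(0,1)$ with $C_0(1-\beta)\le\beta/4$. Let $j_n$ be the first $k\ge\bar k$ with $e_k\le\beta^n$. Put $t_n=\Gamma_{j_n}$ and $b_n=\beta^{n+1}/4$. For $j_n\le k<j_{n+1}$ we have $e_k>4b_n$ and $C_0(e_{j_n}-e_k)\le b_n$. By (20) and (18), for large $n$ each such $k$ satisfies at least one of
$$\Gamma_k<t_n+T_{j_n},\qquad C_0s_k^2\ge b_n,\qquad Cs_k\varphi'(b_n)\ge1,\qquad U_k\ge b_n .$$
By (17), $\sum_{k\ge j_n}\gamma_ks_k^2\le Cb_n$. Bounding the duration of each of the four classes gives
$$t_{n+1}\le t_n+T_{j_n}+C+Cb_n\varphi'(b_n)^2+\chi_n,\qquad\chi_n\triangleq\sum_{k\ge\bar k:\ U_k\ge b_n}\gamma_k.\tag{21}$$

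Put $a_n=\sqrt{b_nt_n}$. Since $T_{j_n}=o(t_n)$, there is $\lambda<1$ such that, for large $n$,
$$a_{n+1}\le\lambda a_n+C\sqrt{b_n}+Cb_n\varphi'(b_n)+\sqrt{b_n\chi_n}.$$
The last three terms are summable. The first is geometric. For the second, concavity gives $(1-\beta)b_n\varphi'(b_n)\le\varphi(b_n)-\varphi(b_{n+1})$. For the third, $\chi_n\le\sum_{l:\,U_{k_l}\ge b_n}2^{l+1}$, so (15) gives
$$\sum_n\sqrt{b_n\chi_n}\le C\sum_l\sqrt{2^lU_{k_l}}\le C\sum_l\sum_{l'\ge l}2^{(l+l')/2}\bar\omega_{l'}\le C\sum_{l'}2^{l'}\bar\omega_{l'}<\infty .$$
Hence $\sum a_n<\infty$. By Cauchy–Schwarz, $\sum_{j_n\le k<j_{n+1}}\gamma_ks_k\le Ca_{n+1}$, and finite length follows.

**Step 5: part (b).** Now $\Omega=\{x^*\}$, so we may take $\varphi$ proportional to $t^{1-\theta}$. By (15), $U_k=O(\Gamma_k^{1-2p})$, and so $\chi_n=O(b_n^{-1/(2p-1)})$.

Let $\nu=\max\{2\theta-1,1/(2p-1)\}\in(0,1)$. Then (21) reads $t_{n+1}\le(1+o(1))t_n+Cb_n^{-\nu}$, which gives $t_n=O(b_n^{-\nu})$. For $j_n\le k<j_{n+1}$,
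$$\|x^k-x^*\|\le C\sum_{n'>n}a_{n'}=O\big(b_n^{(1-\nu)/2}\big),\qquad\Gamma_k\le t_{n+1}=O(b_n^{-\nu}).$$
Thus $\|x^k-x^*\|=O(\Gamma_k^{-(1-\nu)/(2\nu)})$, which is (8).

Under the hypotheses of the last assertion of (b), inequality (21) gives $t_n=O(n)$. Then $a_n=O(\sqrt{n\beta^n})$, and the exponential rate follows in the same way.

**Step 6: part (c).** Use the Lipschitz case of Step 1. We claim that $e_k\le Cs_k+U_k$ for large $k$. This is clear when $s_k>s_*$. Otherwise, $V(y^k)-V(w^k)\le Cs_k$ because $V$ is Lipschitz on bounded subsets of $X$. Moreover $V(w^k)-V^*\le Cs_k$, by (18) and $t\varphi'(t)\le\varphi(\zeta)$. This proves the claim.

Consider the indices with $2^{-n-1}<e_k\le2^{-n}$. Since $U_k=O(1/\Gamma_k)$, each of them satisfies $s_k\ge c2^{-n}$ or $\Gamma_k\le C2^n$. By (17), their total duration is $O(2^n)$. Summing over this level and the preceding ones gives $\Gamma_k=O(2^n)$ for these indices. Hence $e_k=O(1/\Gamma_k)$.

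The first bound in (9) follows from $|V(x^k)-V^*|\le e_k+U_k+C\omega_k$. By (17), the sum of $\gamma_ks_k^2$ over epoch $l$ is $O(2^{-l})$. That epoch therefore contains an index with $s_k=O(2^{-l})$, and its path length is $O(1)$ by Cauchy–Schwarz. This gives the other two bounds. ∎

### C. Proof of Theorem 2

Throughout we take $\tau=q=1$, so $w^k$ is the projection of $x^k-\nabla F(x^k)$ onto the box. Each run consists of rounds. A round ends in the mirror image of the situation in which it began. The next round exchanges the roles of $a$ and $b$ and reflects the scalar variable $y$.

**(a)** Let $N=2\nu+1$ and $K=3\rho/\nu$. For $a,b\in[0,1]^\nu$ and $y\in[-1,1]$, set
$$F(a,b,y)=K\Big[(2+y)\sum_ia_i+(2-y)\sum_ib_i\Big].\tag{22}$$
Then $L=K\sqrt{2\nu}=6\rho/\sqrt{N-1}$, as required. Start from $a_i=\min\{K,\frac16\}$, $b_i=a_i/8$ and $y=\frac12$. The residuals of $a_i$ and $b_i$ are always $-a_i$ and $-b_i$, and $|\nabla_yF|\le\frac12$.

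Let $\alpha$ and $\beta$ be the geometric means of $a$ and $b$. We maintain the property that, within each of these vectors, the largest entry is at most twice the smallest. A round starts with $8\le\alpha/\beta\le16$ and has two stages.

1. Select only $y$ until $y\le-\frac12$. The projection is inactive, and $-d_y\ge K\nu(\alpha-2\beta)\ge\frac94\rho\alpha$. All other residuals are at most $2\alpha$ in size, so the selection is admissible.
2. Select all the $a_i$, together with one block of largest residual, until $\alpha/\beta\le\frac18$. An entry of $b$ changes only when it is the largest, so the maintained property persists. Each iteration multiplies $\alpha/\beta$ by a factor in $[1-\gamma_k,(1-\gamma_k)^{1/2}]$. The stage thus has duration at most $2\log256$, and it ends with $8\le\beta/\alpha\le16$.

The variable $y$ visits both $[-1,-\frac12]$ and $[\frac12,1]$ infinitely often, so the run does not converge.

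Let $\mu_n$ be the larger geometric mean at the start of round $n$. Stage 2 has bounded duration. Hence all entries of $a$ and $b$ are $\asymp\mu_n$ throughout the round, $c\mu_n\le\mu_{n+1}\le\mu_n/8$, and Stage 2 moves $y$ by $O(\mu_n)$. For large $n$, Stage 1 therefore covers a distance $\asymp1$ and has duration $\asymp1/\mu_n$.

It follows that $\Gamma_k\asymp1/\mu_n$ and $\log\Gamma_k\asymp n$ during round $n$. Thus $V^*=0$, $V(x^k)\asymp\|d^k\|\asymp1/\Gamma_k$, and the path length is $\asymp\log\Gamma_k$.

**(b)** Let $F=ay+b(1-y)$ on $[0,1]^3$, $\delta=\min\{\frac18,\eta/288\}$ and $\rho=\delta/2$. Round $n$ starts with
$$a=\mu_n\le1,\qquad(1-2\delta)\mu_n\le b\le(1-\delta)\mu_n,\qquad y\ge\tfrac12 .$$
All residuals during the round are at most $\mu_n$ in size.

1. Select only $y$ until $y\le\delta\mu_n$. Here $-d_y=\min\{y,a-b\}\in[\delta\mu_n,2\delta\mu_n]$. The duration lies between $1/(8\delta\mu_n)$ and $1/(\delta\mu_n)$, and at the end $y>\delta\mu_n/2$.
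2. Select only $a$ until $a\le(1-\delta)b$. Here $-d_a=y\in(\delta\mu_n/2,\delta\mu_n]$, and at the end $a\ge(1-2\delta)b$. The total decrease of $a$ lies in $[\delta\mu_n,4\delta\mu_n]$, so the duration lies in $[1,8]$.

Both selections are admissible. The round ends in the mirror situation, with $\mu_{n+1}=b$, so $y$ oscillates between $[0,\frac18]$ and $[\frac78,1]$.

For large $n$ and $k$ in round $n$,
$$\Gamma_k\ge\frac1{8\delta\mu_n}\sum_{l=1}^n(1-2\delta)^l\ge\frac1{32\delta^2\mu_n}.$$
Rounds $n+1$ and $n+2$ together select each block for a duration of at least one. Round $j$ has duration at most $2/(\delta\mu_j)$, and $\mu_{j+1}\ge\frac34\mu_j$. Hence $T_k\le9/(\delta\mu_n)\le288\,\delta\,\Gamma_k\le\eta\Gamma_k$.

**(c)** Use (22) with $\nu=1$ and $K=4$, and break ties against $y$. A round starts with $0<b<\frac34a$ and $a\le\frac12$. We first use exact updates.

Since $-d_y=\min\{1+y,4(a-b)\}$, the variable $y$ is selected until $1+y\le a$. At that point $y\le-\frac12$. As long as $a>b$, the variable $b$ is not selected, and each iteration lowers $a+y$ by at least $\gamma_kb$. So we reach $\frac78b\le a\le b$.

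From then on the smaller of $a$ and $b$ is at least $\frac78$ of the larger. The variable $y$ is not selected, and each iteration multiplies $ab$ by $1-\gamma_k$. Thus $\max\{a,b\}=O(e^{-\Gamma_k/2})=o(\varepsilon_k)$, and $b\ge a$ infinitely often.

At a late iteration with $b\ge a$, begin selecting $b$ and returning $2b$ in (S.2), and continue until $a<\frac34b$. Until then $b$ has a largest residual, because $4(b-a)\le b$. This phase has duration at most one and multiplies $b$ by at most $\frac32$. If it begins late enough, the errors are within tolerance and $b\le\frac12$. We have reached the mirror situation.

**(d)** Use (22) with $\nu=1$ and $K=\frac32$, and take $\gamma=\frac{15}{16}<2/L=\frac{2\sqrt2}3$. A round starts with $0<a\le\frac12$ and $b=a/4$. Then $-d_y=\min\{1+y,\frac98a\}$, so $y$ is selected until $1+y\le a$. Next $a$ is selected and becomes $a/16=b/4$, which is the mirror situation. ∎
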